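\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\1}{\mathbf{1}}

\title{The local law of the quadratic matching on the flat torus:\\
reduction by two dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

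\begin{document}
\maketitle

\begin{abstract}
We obtain exact laws for the optimal quadratic matching of two
independent uniform samples, at the scale of the spacing between
points. Take $n$ points of each sample on a flat torus of volume $n$,
and let $\Psi_n(y)$ be the change in the optimal cost when one point
is moved from $0$ to $y$. For every $d\ge3$, we prove that $\Psi_n$
converges to a random field $\Psi$ whose restriction to a subspace of
codimension two is an explicit Gibbs field. For $d=3$, the derivative
of $\Psi$ along a line is a stationary Markov process with explicit
jump rates. This gives the exact limiting distribution of an edge of
the optimal matching. It also shows that the displacement
$u=-\frac12\nabla\Psi$ satisfies
\begin{align*}
\E[u(0)\otimes u(x)]
=\frac1{4\pi|x|}\left(I-\frac{x\otimes x}{|x|^2}\right)
+O(e^{-\kappa|x|})
\end{align*}
as $|x|\to\infty$, for some $\kappa>0$.

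The argument starts from the graph Laplacian that generates the random
walk on the cells of an optimal partition. Its principal minors give
the law of the dual prices. Because the walk has no drift, this law
comes from an equivariantly closed differential form, and localization
removes two coordinates.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Optimal matching asks for the cheapest way to pair the points of two
finite sets. When the sets are random, it is at once a problem of
geometric probability, a disordered system, and the two-sample version
of empirical optimal transport. A full solution should describe the
optimal pairing near a typical point: how long its edge is, and how
the cost responds when the point moves. We study these local questions
for the quadratic cost.

For independent edge costs, such a solution is known. M\'ezard and
Parisi \cite{MP85} predicted the limiting cost and the law of a
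typical edge. Aldous \cite{Ald01} proved both predictions for the
assignment problem by solving a matching problem on an infinite tree,
and W\"astlund \cite{Was12} treated more general cost distributions.
Euclidean costs are correlated along short cycles, so the tree
recursion is not available. It has instead served as the starting
point of a perturbative expansion \cite{MP88}.

Rigorous work on the Euclidean problem began with the size of the cost
\cite{AKT84}. In dimension two, the linearization of \cite{CLPS14} led
to the leading constant for the quadratic cost \cite{AST19}, and all
finite powers are now covered \cite{AGGT26}. For $d\ge3$, the rescaled
mean cost converges \cite{GT21}. Huesmann and Sturm \cite{HS13}
constructed the stationary optimal coupling of Lebesgue measure and a
Poisson process, and Huesmann and Wachtel \cite{HW26} compared
stationary problems with finite ones under several boundary
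conditions. The limits obtained in this way for $d\ge3$ are
characterized by optimality, which does not give their laws.

More is known after averaging over large regions. For the matching of
a sample to the uniform measure, Goldman and Huesmann \cite{GH22}
showed that the averaged displacement is asymptotically Gaussian in
dimensions two and three. The fluctuations of the total cost were
found by Feng and Mordant \cite{FM26} for $d=2,3,4$ and by Feng
\cite{Fen26} for $d\ge5$. The last paper is our starting point. It
bounds moments of the cost of replacing one point, using a reversible
random walk on the optimal cells. One step in its proof is the
observation that this walk has no drift.

We show that the same observation leads to a dimensional reduction.
Parisi and Sourlas \cite{PS79} argued that certain equations with a
Gaussian source in dimension $d$ reproduce Gibbs measures in dimension
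$d-2$. Rigorous versions exist for semilinear equations
\cite{KLP84,ADG20}. Brydges and Imbrie \cite{BI03} proved a related
identity between branched polymers and the hard-core gas at negative
activity. These works do not concern matching, where the noise is
Poissonian and the solution is a permutation.

Here we prove such a reduction, as an identity in law between random
fields, for the two-sample matching in every dimension $d\ge3$. In
dimension three the reduced field lives on a line, and we solve it. To
our knowledge, no exact edge law was previously known for the
Euclidean assignment problem in any dimension $d\ge3$.

\subsection{Model and results}\label{sec:model}

Put $L=n^{1/d}$, and let $\rho_L$ be the distance on
$\T_L^d=(\R/L\Z)^d$. Let $X_1,\ldots,X_n,Y_1,\ldots,Y_n$ be independent
and uniform on $\T_L^d$. The matching cost is
\begin{align*}
C_n:=\min_{\sigma\in\mathfrak S_n}\sum_{j=1}^n\rho_L(X_{\sigma(j)},Y_j)^2.
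\end{align*}
For $y\in\R^d$, let $C_n(y)$ be this cost with $Y_n$ placed at $y$
modulo $L$. The \emph{replacement field} is
\begin{align*}
\Psi_n(y):=C_n(y)-C_n(0).
\end{align*}
For almost every $y$, the vector from $y$ to its partner is
$-\frac12\nabla\Psi_n(y)$. Thus
$\mathsf e_n:=-\frac12\nabla\Psi_n(Y_n)$ is a typical edge of the
optimal matching.

The reduced model involves no matching. Let $\cX$ be a Poisson process
of intensity one on $\R^d$, and put
\begin{align*}
\Pi:=\{(0,0)\}\times\R^{d-2},
\qquad
D(y):=\dist(y,\cX)^2,\quad y\in\Pi.
\end{align*}
We identify $\Pi$ with $\R^{d-2}$. For $\theta>0$ and a bounded Borel
set $\Lambda\subset\Pi$, define a probability measure by
\begin{align}\label{eq:gibbs}
\dd\PP_{\Lambda,\theta}
:=\frac1{Z_{\Lambda,\theta}}
\exp\left(\pi\int_\Lambda(D(y)\wedge\theta)\dd y\right)\dd\PP.
\end{align}
We write $\Lambda\uparrow\Pi$ when $\Lambda$ eventually contains every
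ball of $\Pi$. Convergence in law of continuous functions always
refers to the topology of locally uniform convergence.

\begin{theorem}\label{thm:reduction}
Let $d\ge3$. As $n\to\infty$, the field $\Psi_n$ converges in law to a
field $\Psi$ on $\R^d$ that is isotropic and has stationary increments.
The edge $\mathsf e_n$ converges in law to $u(0)$, where
$u:=-\frac12\nabla\Psi$. Moreover,
\begin{align}\label{eq:reduction}
\operatorname{Law}(\Psi|_\Pi)
=\lim_{\theta\to\infty}\lim_{\Lambda\uparrow\Pi}
\operatorname{Law}_{\PP_{\Lambda,\theta}}
\bigl(D\wedge\theta-D(0)\wedge\theta\bigr),
\end{align}
and both limits exist.
\end{theorem}

The inner limit also has a meaning. It describes the matching in which
a point may stay unmatched at cost $\theta$; see
Theorem~\ref{thm:partial}.

For $d=3$, we evaluate the right side of \eqref{eq:reduction}. Let
$E_*$ be the unique $E>0$ for which the operator
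\begin{align}\label{eq:oscillator}
-\frac{d^2}{dv^2}+\frac14(v^2+E)^2+3v
\end{align}
on $L^2(\R)$ has lowest eigenvalue zero, and let $\psi>0$ be the
corresponding eigenfunction. Put
\begin{align}\label{eq:def-f}
P(v):=\frac{v^3}3+E_*v,
\qquad
f:=\bigl(e^{-P/2}\psi\bigr)'',
\qquad
\varrho(v):=\frac{f(v)f(-v)}{\int_\R f(s)f(-s)\dd s}.
\end{align}
Lemma~\ref{lem:ode} shows that $E_*$ is well defined and that $f>0$.
Let $(v_t)_{t\ge0}$ be the Markov process that starts with density
$\varrho$, decreases at unit speed, and jumps from $v$ to $v+s$ at rate
\begin{align}\label{eq:rates}
2s\,\frac{f(v+s)}{f(v)}\dd s,\qquad s>0.
\end{align}
This process is stationary.

\begin{theorem}\label{thm:markov}
Let $d=3$. For every unit vector $e$,
\begin{align*}
\left(\pi^{2/3}\Psi(\pi^{-1/3}te)\right)_{t\ge0}
\overset{\mathrm{law}}=
\left(-2\int_0^tv_s\dd s\right)_{t\ge0}.
\end{align*}
\end{theorem}

Since $\Psi$ is isotropic, its law on one line determines both the law
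of an edge and the full covariance of the displacement.

\begin{corollary}\label{cor:edge}
Let $d=3$.
\begin{enumerate}
\item The vector $\pi^{1/3}\mathsf e_n$ converges in law to a rotation
invariant vector whose coordinates have density $\varrho$. Its length
$R$ has density $-2t\varrho'(t)$ on $(0,\infty)$, and for some $c>0$,
\begin{align*}
\PP(R>t)\sim c\,t\,e^{-t^3/3-E_*t},\qquad t\to\infty.
\end{align*}
\item Put $\gamma(t):=\pi^{-2/3}\E[v_0v_{\pi^{1/3}t}]$. For $x\ne0$ and
$e=x/|x|$,
\begin{align}\label{eq:covariance}
\E[u(0)\otimes u(x)]
=\gamma(|x|)\,e\otimes e
+\frac{I-e\otimes e}{|x|}\int_0^{|x|}\gamma(t)\dd t.
\end{align}
For some $\kappa>0$, this equals
$(I-e\otimes e)/(4\pi|x|)+O(e^{-\kappa|x|})$ as $|x|\to\infty$.
\end{enumerate}
\end{corollary}

The leading term in the second part is the covariance predicted by the
linearized equation of \cite{CLPS14}. The nonlinearity therefore
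produces no algebraic correction to it, at any order.

Our results use the quadratic cost and two random samples. By
Lemma~\ref{lem:dirichlet}, they also describe the transport from the
uniform measure to a sample with Dirichlet masses. They do not cover
the one-sample problem with equal masses studied in \cite{Fen26}.

\subsection{Proof strategy}\label{sec:strategy}

Two questions guide this outline.
\begin{enumerate}
\item Why does the Laplacian of the cell graph govern the law of a
matching between two samples?
\item Why do exactly two dimensions disappear?
\end{enumerate}

Call the points of the first sample sites and those of the second
buyers. Suppose that the buyers form a Poisson process, and that an
edge earns $\theta$ minus its cost. Give each site a price, equal to
the loss caused by deleting it. The prices divide space into cells,
according to the site that a buyer would prefer. No buyer lies inside
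a cell. Each matched buyer lies on the boundary of its cell, and these
buyers link the cells into a forest.

Integrating a buyer over a face gives the conductance of that face.
The matrix-tree theorem then shows that the prices have density
\begin{align}\label{eq:strategy-density}
e^{-S}\det H_B.
\end{align}
Here $S$ is the total volume of the cells, $B$ is the set of matched
sites, and $H$ is the graph Laplacian of \cite{KMT19,Fen26}, with
killing at the outer boundary of the cells. The same density arises
when Lebesgue measure is allocated to sites with exponential
capacities. We use the discrete problem for its monotonicity and the
continuous problem for its stability.

For the second question, let $z_i\in\R^2$ be the first two coordinates
of site $i$. Move the $z_i$, and adjust the prices so that the offers
seen from $\Pi$ stay fixed. Then
\begin{align*}
\nabla_{z_i}S=2\sum_kH_{ik}z_k.
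\end{align*}
For an interior cell the left side vanishes, and this is the zero
drift identity of \cite[Section~3.4]{Fen26}. In general, it says that
$S$ is a moment map for the simultaneous rotation of the $z_i$, with
respect to a closed two-form with coefficients $H_{ik}$. The integral
of \eqref{eq:strategy-density} over the $z_i$ therefore localizes at
$z=0$, as in the Duistermaat--Heckman formula \cite{DH82}. At $z=0$,
the cells are solids of revolution about $\Pi$. Their total volume
produces the weight in \eqref{eq:gibbs}. Since the offers on $\Pi$
never move, we obtain their entire joint law.

To make the integral finite, we first confine the matching near $\Pi$.
We then remove the confinement, pass to infinite volume, and let
$\theta\to\infty$. In dimension three, $D$ is a lower envelope of
parabolas. The weight in \eqref{eq:gibbs} cancels the dependence of
its law on the height of the envelope, and the slope becomes Markov.

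Section~\ref{sec:prices} computes the law of the prices, and
Section~\ref{sec:localization} proves the reduction for the confined
problem. Section~\ref{sec:limits} takes the limits and proves
Theorem~\ref{thm:reduction}. Section~\ref{sec:three} treats dimension
three. Appendix~\ref{app:ode} collects the properties of $f$, and
Appendix~\ref{app:check} compares the edge law with published
simulations.

\section{Cells, prices, and forests}\label{sec:prices}

The first two subsections use no geometry. The prices below are the
extreme dual solutions familiar from the assignment game \cite{Leo83}.
The trees obtained by deleting one site at a time are studied in
\cite{CSS26}. For independent costs, Mordant \cite{Mor26} uses a
change of variables along a shortest-path tree that is close to the
one in Lemma~\ref{lem:density}.

\subsection{Two allocation problems}

Fix $N$ sites, labelled $1,\ldots,N$. A buyer is a vector $a\in\R^N$,
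where $a_i$ is the gain from assigning it to site $i$. Staying
unassigned is option $0$, and we always set $a_0=p_0=0$. At prices
$p\in\R^N$, the best net gain of the buyer is $G(a-p)$, where
\begin{align*}
G(a):=\max_{0\le i\le N}a_i.
\end{align*}
We also fix reserve prices $t\in\R^N$. They are zero in all later
applications except Section~\ref{sec:confined-proof}.

In the \emph{discrete problem}, there are finitely many buyers $a^j$,
and the edge $(i,j)$ has weight $a_i^j-t_i$. Let $\cW$ be the largest
weight of a matching, which need not be perfect. Let $\cW^{(i)}$ be the
same quantity without site $i$, and define
\begin{align*}
p_i:=t_i+\cW-\cW^{(i)}.
\end{align*}
We use the following facts.
\begin{enumerate}
\item[(P1)] The vector $p$ is continuous in the data, and
$t_i\le p_i\le t_i\vee\max_ja_i^j$. An additional buyer $a$ raises
$\cW$ by $G(a-p)$, and receives an option that attains this maximum.
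\item[(P2)] Suppose that optimal matchings are unique. Then $p_i>t_i$
exactly when $i$ is matched. Adding a site or a buyer changes the size
of the optimal matching by at most one, and changes the set of
unmatched vertices by one vertex.
\item[(P3)] The increase of $\cW$ caused by an additional buyer is
nondecreasing in the set of sites and nonincreasing in the set of other
buyers.
\end{enumerate}
Fact (P1) and the first part of (P2) follow from the definition of
$p$. For the rest of (P2), the two optimal matchings differ along at
most one alternating path, starting at the new vertex. Indeed, any
other component of their difference could be switched to improve one
of them. Fact (P3) is Shapley's theorem \cite{Sha62}. In every random
model below, distinct matchings have distinct weights almost surely.
For the geometric costs, this holds because the weights are piecewise
polynomials whose cross terms identify the edges.

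In the \emph{continuous problem}, the buyers are described by a finite
measure $\nu$ of compact support on $\R^N$. The sites have independent
$\operatorname{Exp}(1)$ capacities $\xi_i$. Put
\begin{align*}
V(p):=\int G(a-p)\,\nu(\dd a),
\end{align*}
and let $\hat p$ minimize $V(p)+\xi\cdot p$ over $p\ge t$. The minimum
is a concave function of $\xi$, and every minimizer is a
supergradient. Hence $\hat p$ is almost surely unique.

The cell of $i$ is the set of buyers whose best option is $i$. Denote
its mass by $m_i(p)$, and put $S(p):=\sum_{i=1}^Nm_i(p)$. Ties have
zero mass in all our applications. Then $m_i=-\partial_iV$, and among
vectors $\hat p\ge t$ the minimizer is characterized by
\begin{align}\label{eq:kkt}
m_i(\hat p)\le\xi_i\ \text{ for all }i,
\qquad
m_i(\hat p)=\xi_i\ \text{ if }\hat p_i>t_i.
\end{align}

\subsection{The law of the prices}

From now on, the buyers of the discrete problem form a Poisson process
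with intensity $\nu$, unless stated otherwise.

\begin{lemma}\label{lem:density}
Suppose that $\nu$ has a smooth density, and let $H$ be the Hessian of
$V$. For $B\subseteq\{1,\ldots,N\}$, the law of $p_B$ on the event
$\{i:p_i>t_i\}=B$ is
\begin{align}\label{eq:density}
e^{-S(p)}\det H_B(p)\prod_{i\in B}\1_{\{p_i>t_i\}}\dd p_i.
\end{align}
Here $p_i=t_i$ for $i\notin B$, the matrix $H_B$ is the principal
submatrix indexed by $B$, and $\det H_\varnothing=1$. The same
statement holds for $\hat p$.
\end{lemma}

\begin{proof}
We begin with $\hat p$. The map $p_B\mapsto m_B(p)$ has derivative
$-H_B$. By \eqref{eq:kkt} and the area formula, the density of
$\hat p_B$ is
\begin{align*}
\det H_B(p)\prod_{i\in B}e^{-m_i(p)}
\prod_{i\notin B}\PP(\xi_i\ge m_i(p)).
\end{align*}
There is no multiplicity, since \eqref{eq:kkt} almost surely has one
solution. This is \eqref{eq:density}.

For the discrete problem, say that $p'\ge t$ supports a matching if
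$p'_i=t_i$ at unmatched sites and every buyer receives a best option
at prices $p'$. By linear programming duality, a matching is optimal
exactly when it has a supporting vector. In that case
\begin{align*}
\cW=\sum_i(p'_i-t_i)+\sum_jG(a^j-p').
\end{align*}
A \emph{certificate} consists of a matching $\{(i,j_i):i\in B\}$, a
supporting vector $p'$, and a map $\tau:B\to\{0,\ldots,N\}$ without
cycles or fixed points, such that $\tau(i)$ is also a best option for
$j_i$. We claim that almost surely there is exactly one certificate,
and that $p'=p$.

For existence, take the optimal matching and a supporting vector with
the largest sum. Draw an arrow from $i\in B$ to each other best option
of $j_i$. If all options reachable from some $i\in B$ lay in $B$, we
could raise their prices and that of $i$ by a small common amount, and
keep a supporting vector. Thus every $i\in B$ has a path leaving $B$.
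Let $\tau(i)$ be the first step of a shortest such path.

Now take any certificate and $i\in B$. Weak duality gives
$\cW^{(i)}\le\cW-(p'_i-t_i)$. Moving each of the buyers
$j_i,j_{\tau(i)},\ldots$ one step along $\tau$ frees site $i$ and
attains this bound. Hence $p'=p$. Moreover, $\tau(i)$ is the option of
$j_i$ in the unique optimal matching without $i$. This proves the
claim.

We sum over certificates with the Mecke formula
\cite[Theorem~4.4]{LP17}. Fix $B$ and $\tau$, and write $a^i$ for the
buyer $j_i$. The prices are determined by
\begin{align*}
a_i^i=p_i-p_{\tau(i)}+a_{\tau(i)}^i,\qquad i\in B.
\end{align*}
With the other coordinates fixed, the change from $(a_i^i)_{i\in B}$
to $p_B$ is triangular with determinant one. The remaining buyers all
choose option $0$ with probability $e^{-S(p)}$. Therefore $p_B$ has
density
\begin{align*}
e^{-S(p)}\sum_\tau\prod_{i\in B}c_{i\tau(i)}(p).
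\end{align*}
Here, writing $\nu(a)$ for the density of $\nu$,
\begin{align*}
c_{ik}(p):=\int
\Bigl[\1_{\{a_k-p_k=G(a-p)\}}\,\nu(a)\Bigr]_{a_i=p_i-p_k+a_k}
\prod_{l\ne0,i}\dd a_l.
\end{align*}
The cell of $i$ is $\{a_i>p_i+\max_{l\ne i}(a_l-p_l)\}$.
Differentiating this lower limit of integration gives
\begin{align*}
H_{ii}=\sum_{0\le k\le N,\ k\ne i}c_{ik},
\qquad
H_{ik}=-c_{ik}\quad(k\ne0,i).
\end{align*}
By the matrix-tree theorem, with all options outside $B$ as roots, the
sum over $\tau$ equals $\det H_B$.
\end{proof}

\begin{corollary}\label{cor:same-law}
For every finite measure $\nu$ of compact support, $p$ and $\hat p$
have the same law.
\end{corollary}

\begin{proof}
Add to each buyer an independent vector with a smooth density
supported in a ball of radius $\delta$, and apply
Lemma~\ref{lem:density}. As $\delta\to0$, the discrete prices converge
by (P1). The functions $V$ converge uniformly, so their minimizers
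converge to the unique minimizer $\hat p$.
\end{proof}

\subsection{Perfect matchings}

Let $\xi_1,\ldots,\xi_n$ be independent $\operatorname{Exp}(1)$
variables, independent of the sites $X_i$, and put
$\mu_i:=n\xi_i/\sum_k\xi_k$. The vector $\mu$ is uniform on the simplex
$\{m\in(0,\infty)^n:\sum_im_i=n\}$. For $m$ in this simplex, let
$\bar p(m)$ be the prices for which the cells of
$\min_i(\rho_L(X_i,\cdot)^2+\bar p_i)$ have volumes $m_i$. They are
unique up to a constant, which we fix by $\min_i\bar p_i=0$. Define
\begin{align*}
\hat\Psi_n(y):=\min_i\bigl(\rho_L(X_i,y)^2+\bar p_i(\mu)\bigr).
\end{align*}

\begin{lemma}\label{lem:dirichlet}
The fields $\Psi_n$ and $\hat\Psi_n-\hat\Psi_n(0)$ have the same law.
\end{lemma}

\begin{proof}
Condition on the sites. Take gains $a_i(y)=\theta-\rho_L(X_i,y)^2$
with $\theta>ndL^2$, and let $\nu$ be the image of Lebesgue measure on
$\T_L^d$. Optimal matchings then have maximal size. By (P2), exactly
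one price vanishes if and only if there are $n-1$ buyers. On this
event, $p_i$ is, up to a common constant, the cost of matching the
buyers to the sites other than $X_i$. So
$\min_i(\rho_L(X_i,y)^2+p_i)$ is $C_n(y)$ up to a constant.

In the continuous problem, fix $i$ and put $m_k=\xi_k$ for $k\ne i$
and $m_i=n-\sum_{k\ne i}\xi_k$. If some price vanishes, no buyer
chooses option $0$. Thus, by \eqref{eq:kkt} and up to a null set,
$\hat p$ vanishes exactly at $i$ if and only if $0<m_i\le\xi_i$ and
$\bar p(m)$ vanishes exactly at $i$. In that case $\hat p=\bar p(m)$.
On this event, $m$ has the constant density $\prod_ke^{-m_k}=e^{-n}$.

By Corollary~\ref{cor:same-law}, these $n$ disjoint events have total
probability $e^{-n}n^{n-1}/(n-1)!$. This is $e^{-n}$ times the volume
of the whole simplex, measured in $n-1$ of the coordinates.
Conditionally on their union, $m$ is therefore uniform on the simplex.
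Conditioning both sides of Corollary~\ref{cor:same-law} on exactly one
vanishing price proves the lemma.
\end{proof}

\section{Localization}\label{sec:localization}

In this section $d\ge2$. When $d=2$, we take $\Lambda=\Pi$ to be a
point of mass one.

\subsection{A confined matching problem}

Write $x=(x^\perp,x^\parallel)\in\R^2\times\R^{d-2}$. For $0<r<1$,
define
\begin{align*}
c_r(x,y):=|x^\parallel-y^\parallel|^2
+|x^\perp|^2-2r\,x^\perp\cdot y^\perp+|y^\perp|^2.
\end{align*}
This cost equals $|x-y|^2$ when $y\in\Pi$, and tends to $|x-y|^2$
everywhere as $r\uparrow1$. It satisfies $c_r(x,y)\ge r|x-y|^2$ and
\begin{align}\label{eq:confinement}
c_r(x,y)\ge|x^\parallel-y^\parallel|^2
+(1-r^2)\max\{|x^\perp|^2,|y^\perp|^2\}.
\end{align}

Let $\cY$ be an independent copy of $\cX$. Take the sites $\cX$, the
buyers $\cY\cap(\R^2\times\Lambda)$, and the gains $\theta-c_r(x,y)$.
By \eqref{eq:confinement}, all edges of positive gain lie in a bounded
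set of volume at most $C_{\Lambda,\theta}/(1-r)$. Let $M_r$ be the
optimal matching, and let $p_x$ be the prices, which vanish outside
this set. Put
\begin{align*}
\Phi^r(y):=\theta\wedge\min_{x\in\cX}\bigl(c_r(x,y)+p_x\bigr).
\end{align*}

\begin{proposition}\label{prop:confined}
For $0<r<1$ and every bounded measurable function $\varphi$ on
$C(\Pi)$,
\begin{align*}
\E\left[r^{2|M_r|}\varphi(\Phi^r|_\Pi)\right]
=e^{-\pi\theta|\Lambda|}\,
\E\left[e^{\pi\int_\Lambda(D\wedge\theta)}\varphi(D\wedge\theta)\right].
\end{align*}
\end{proposition}

We first prove the underlying deterministic identity.

\subsection{The balance identity}

Fix $x_1^\parallel,\ldots,x_N^\parallel\in\R^{d-2}$ and $h\in\R^N$.
Let $\Gamma$ be a smooth function on $\R^N$ that vanishes on
$(-\infty,0]^N$. For $z\in(\R^2)^N$, put
\begin{align*}
s_i(z,y)&:=\theta-|x_i^\parallel-y^\parallel|^2-h_i
+2z_i\cdot y^\perp-|y^\perp|^2,\\
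\mathsf S(z)&:=\int_{\R^2\times\Lambda}
\sum_k\partial_k\Gamma(s(z,y))\dd y,
\qquad
\mathsf H_{ik}(z):=\int_{\R^2\times\Lambda}
\partial_i\partial_k\Gamma(s(z,y))\dd y.
\end{align*}
The integrands have bounded support, locally uniformly in $z$, so
these functions are smooth.

\begin{lemma}\label{lem:balance}
The vector $\nabla_{z_l}\mathsf H_{ik}$ is symmetric in $i,k,l$, and
\begin{align}\label{eq:balance}
\nabla_{z_i}\mathsf S=2\sum_k\mathsf H_{ik}z_k.
\end{align}
\end{lemma}

\begin{proof}
Differentiation under the integral gives
\begin{align*}
\nabla_{z_l}\mathsf H_{ik}
=2\int y^\perp\,\partial_i\partial_k\partial_l\Gamma(s)\dd y,
\qquad
\nabla_{z_i}\mathsf S
=2\int y^\perp\sum_k\partial_i\partial_k\Gamma(s)\dd y.
\end{align*}
The first formula proves the symmetry. The second proves
\eqref{eq:balance}, because
\begin{align*}
0=\int\nabla_{y^\perp}\bigl[\partial_i\Gamma(s)\bigr]\dd y
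=2\int\sum_k(z_k-y^\perp)\,\partial_i\partial_k\Gamma(s)\dd y.
\end{align*}
\end{proof}

The proof of the next lemma is the deformation argument for
equivariant forms from \cite{AB84}, which is also used in
\cite{BI03}. Lemma~\ref{lem:balance} is what makes it available here.

\begin{lemma}\label{lem:localization}
Let $\zeta$ be smooth and vanish on $(-\infty,0]$. Write
$\zeta_i:=\zeta(h_i-|z_i|^2)$ and $\zeta_i':=\zeta'(h_i-|z_i|^2)$. For
every $r\ge0$,
\begin{align}\label{eq:localization}
\int_{(\R^2)^N}e^{-\mathsf S(rz)}
\sum_Br^{2|B|}\det\mathsf H_B(rz)
\prod_{i\in B}\zeta_i\prod_{i\notin B}\zeta_i'\dd z
=\pi^Ne^{-\mathsf S(0)}\prod_{i=1}^N\zeta(h_i).
\end{align}
\end{lemma}

\begin{proof}
Write $z_i=(\alpha_i,\beta_i)$. Let
\begin{align*}
\mathcal R:=\sum_i(\alpha_i\partial_{\beta_i}-\beta_i\partial_{\alpha_i}),
\qquad
\mathcal E:=\sum_i(\alpha_i\partial_{\alpha_i}+\beta_i\partial_{\beta_i})
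\end{align*}
be the generators of rotations and dilations. With $\iota$ denoting
contraction, $d_{\mathcal R}:=d-2\iota_{\mathcal R}$ is an
antiderivation on differential forms. Put
\begin{align*}
\mathsf S_r(z):=\mathsf S(rz),
\qquad
\omega_r:=r^2\sum_{i,k}\mathsf H_{ik}(rz)\,d\alpha_i\wedge d\beta_k.
\end{align*}
The two parts of Lemma~\ref{lem:balance} give $d\omega_r=0$ and
$2\iota_{\mathcal R}\omega_r=-d\mathsf S_r$. Thus
$d_{\mathcal R}(\omega_r-\mathsf S_r)=0$. A direct computation also
gives $d_{\mathcal R}(\zeta_i+\zeta_i'\,d\alpha_i\wedge d\beta_i)=0$.
Consequently, the compactly supported form
\begin{align*}
\Omega_r:=e^{\omega_r-\mathsf S_r}\wedge
\bigwedge_{i=1}^N(\zeta_i+\zeta_i'\,d\alpha_i\wedge d\beta_i)
\end{align*}
satisfies $d_{\mathcal R}\Omega_r=0$. Its component of degree $2N$ is
the integrand in \eqref{eq:localization}.

The form $\omega_r-\mathsf S_r$ is the pullback of
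$\omega_1-\mathsf S_1$ under $z\mapsto rz$. For $r>0$, put
$\eta_r:=r^{-1}\iota_{\mathcal E}\omega_r$. Cartan's formula gives
$\partial_r\omega_r=d\eta_r$, and
\begin{align*}
-2\iota_{\mathcal R}\eta_r
=2r^{-1}\iota_{\mathcal E}\iota_{\mathcal R}\omega_r
=-r^{-1}\mathcal E\mathsf S_r
=-\partial_r\mathsf S_r.
\end{align*}
Hence
\begin{align*}
\partial_r\Omega_r
=(d_{\mathcal R}\eta_r)\wedge\Omega_r
=d_{\mathcal R}(\eta_r\wedge\Omega_r).
\end{align*}
A contraction has no component of top degree. The top component of the
right side is therefore exact, and Stokes' theorem shows that
$\int\Omega_r$ does not depend on $r>0$. By continuity it equals its
value at $r=0$. There only $B=\varnothing$ contributes, and
$\int_{\R^2}\zeta'(h_i-|z_i|^2)\dd z_i=\pi\zeta(h_i)$.
\end{proof}

\subsection{The reduction for the confined problem}
\label{sec:confined-proof}

\begin{proof}[Proof of Proposition~\ref{prop:confined}]
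We may assume that $\varphi$ is continuous and depends only on the
restriction to a bounded set $\Lambda_1\supseteq\Lambda$. Fix
$K>\theta/(1-r^2)$. On both sides, only the sites with
$|x^\perp|^2\le K$ and $\dist(x^\parallel,\Lambda_1)\le\sqrt\theta$
matter. Condition on their number $N$ and on their coordinates
$x_i^\parallel$. The case $N=0$ is trivial. Otherwise, the points
$z_i:=x_i^\perp$ are independent and uniform in the disc
$\{|z|^2\le K\}$, so each $|z_i|^2$ is uniform on $[0,K]$.

For $h\in\R^N$ and $y\in\Pi$, put
\begin{align*}
\phi_h(y):=\theta\wedge\min_i\bigl(h_i+|x_i^\parallel-y|^2\bigr),
\qquad
\chi(h):=\varphi(\phi_h)\1_{\{\max_ih_i\le K\}}.
\end{align*}
On $\Lambda_1$, we have $D\wedge\theta=\phi_h$ for $h_i=|z_i|^2$, and
$\Phi^r=\phi_h$ for $h_i=p_i+|z_i|^2$. By (P1) and
\eqref{eq:confinement}, $p_i\le(\theta-(1-r^2)|z_i|^2)_+$ for every
$z$. Thus either $p_i=0$ or $p_i+|z_i|^2<\theta/(1-r^2)$. It follows
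that $p_i+|z_i|^2\le K$ exactly when $z_i$ lies in the disc, with
equality only on its boundary. It remains to prove
\begin{align}\label{eq:confined-goal}
\int_{(\R^2)^N}
\E\left[r^{2|M_r|}\chi\bigl((p_i+|z_i|^2)_i\bigr)\right]\dd z
=\pi^N\int_{[0,K]^N}\chi(h)\,
e^{-\pi\int_\Lambda(\theta-\phi_h)}\dd h,
\end{align}
where the expectation is over the buyers.

We smooth the problem. Add to the gains of each buyer an independent
vector $Z$ with a smooth density supported in $[-\delta,0]^N$, and put
$\Gamma(a):=\E G(a+Z)$. Give the sites independent reserve prices in
$[0,\delta]$ with a smooth distribution function $\zeta$. Buyers with
$(1-r^2)|y^\perp|^2>\theta+1$ have all gains below $-1$. Discarding
them changes neither the prices nor the function $V$ near
$[0,\infty)^N$, so Lemma~\ref{lem:density} applies. After averaging
over the reserve prices, the law of $p$ weighted by $r^{2|M_r|}$ has
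density
\begin{align*}
e^{-S(p)}\sum_Br^{2|B|}\det H_B(p)
\prod_{i\in B}\zeta(p_i)\prod_{i\notin B}\zeta'(p_i).
\end{align*}
With $h_i=p_i+|z_i|^2$, we have $\theta-c_r(x_i,y)-p_i=s_i(rz,y)$.
Hence $S(p)=\mathsf S(rz)$ and $H(p)=\mathsf H(rz)$. Change variables
from $p$ to $h$ and integrate over $z$ first. By
Lemma~\ref{lem:localization}, the smoothed left side of
\eqref{eq:confined-goal} equals
\begin{align*}
\pi^N\int_{\R^N}\chi(h)\,e^{-\mathsf S(0)}\prod_i\zeta(h_i)\dd h.
\end{align*}

Now let $\delta\to0$. Since
$\sum_k\partial_k\Gamma(s)=\PP(\max_i(s_i+Z_i)>0)$,
\begin{align*}
\mathsf S(0)\longrightarrow
\bigl|\{y\in\R^2\times\Lambda:
|y^\perp|^2<\theta-\phi_h(y^\parallel)\}\bigr|
=\pi\int_\Lambda(\theta-\phi_h).
\end{align*}
On the left side, the prices converge by (P1). For almost every
configuration, the optimal matching is eventually constant by
uniqueness. The integrands are bounded and vanish unless
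$\max_i|z_i|^2\le K$. Dominated convergence proves
\eqref{eq:confined-goal}.
\end{proof}

The weight $r^{2|M_r|}$ becomes harmless when the confinement is
removed.

\begin{corollary}\label{cor:untilt}
As $r\uparrow1$, the law of $\Phi^r|_\Pi$ converges in total variation
to the law of $D\wedge\theta$ under $\PP_{\Lambda,\theta}$.
\end{corollary}

\begin{proof}
Only points in a set of volume $C_{\Lambda,\theta}/(1-r)$ affect
$M_r$, and by (P2) each changes its size by at most one. The
Poincar\'e inequality for Poisson processes \cite[Theorem~18.7]{LP17}
gives
\begin{align*}
\E|M_r|+\Var|M_r|\le\frac{C_{\Lambda,\theta}}{1-r}.
\end{align*}
Thus $2|M_r|\log r$ is nonpositive, has bounded mean, and has variance
tending to zero. It follows that $r^{2|M_r|}/\E r^{2|M_r|}\to1$ in
$L^1$. Divide the identity of Proposition~\ref{prop:confined} by its
case $\varphi=1$.
\end{proof}

\section{Replacement fields in infinite volume}\label{sec:limits}

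We first keep $\theta$ fixed and compare extreme boundary conditions,
as W\"astlund \cite{Was12} does for independent costs. We then pass to
perfect matchings. Write $c(x,y)$ for the squared distance when $x$ is
a site, and set $c(x,y)=\theta$ when $x$ is option $0$.

\subsection{Stability of the cells}

The next lemma says that an almost optimal option is usually optimal.
It holds for all prices because the sites are rarely close together.

\begin{lemma}\label{lem:ties}
Let $d\ge2$ and $R\ge1$. Let the sites be $\cX$ and $Q$ a cube of side
at least one, or let the sites be $X_1,\ldots,X_n$ and $Q=\T_L^d$ with
$L>8R$. Let $p$ be arbitrary random prices. Let $T(y)$ minimize
$c(x,y)+p_x$ over all options $x$, and let $T'(y)$ be another
measurable choice of option. Put
\begin{align*}
g(y):=c(T'y,y)+p_{T'y}-c(Ty,y)-p_{Ty}\ge0.
\end{align*}
Let $A$ be the set of $y\in Q$ such that $Ty\ne T'y$ and neither
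option is a site at distance more than $R$ from $y$. Then, for every
$\eta>0$,
\begin{align*}
\E|A|\le\frac1\eta\,\E\int_Qg+C_{d,R}\,\eta\,|Q|.
\end{align*}
\end{lemma}

\begin{proof}
Markov's inequality bounds the volume of $\{g>\eta\}$. At every other
point of $A$, two options have values within $\eta$ of each other. For
two sites $x,x'$, this confines $y$ to a slab of width $\eta/|x-x'|$.
Its intersection with $B_R(x)$ has volume at most
$C_{d,R}\eta/|x-x'|$. For a site $x$ and option $0$, it confines $y$
to a spherical shell about $x$, whose intersection with $B_R(x)$ has
volume at most $C_{d,R}\eta$. These bounds do not depend on the prices
or on $\theta$. Sum them over sites $x$ within distance $R$ of $Q$ and
sites $x'\in B_{2R}(x)$. The expectation is at most $C_{d,R}\eta|Q|$,
since $|x|^{-1}$ is locally integrable.
\end{proof}

\subsection{Partial matchings}

Take gains $\theta-|x-y|^2$. Consider locally finite sets $\mathcal A$
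of sites and $\mathcal B$ of buyers, one of which is finite. With $p$
the discrete prices, put
\begin{align*}
\Phi[\mathcal A,\mathcal B](y)
:=\theta\wedge\min_{x\in\mathcal A}\bigl(|x-y|^2+p_x\bigr).
\end{align*}
By (P1), this is the cost of adding a buyer at $y$, when each
unmatched buyer costs $\theta$. It takes values in $[0,\theta]$ and is
$2\sqrt\theta$-Lipschitz. By (P3), it is nonincreasing in $\mathcal A$
and nondecreasing in $\mathcal B$. For bounded $Q\subset\R^d$, define
\begin{align*}
\Phi_Q^-:=\Phi[\cX,\cY\cap Q],
\qquad
\Phi_Q^+:=\Phi[\cX\cap Q,\cY].
\end{align*}
If $\mathcal A$ and $\mathcal B$ agree with $\cX$ and $\cY$ within
distance $\sqrt\theta$ of $Q$, then monotonicity gives
\begin{align}\label{eq:sandwich}
\Phi_Q^-\le\Phi[\mathcal A,\mathcal B]\le\Phi_Q^+
\qquad\text{on }Q.
\end{align}

\begin{theorem}\label{thm:partial}
Let $d\ge2$ and $\theta>0$. As $Q\uparrow\R^d$, the fields $\Phi_Q^-$
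and $\Phi_Q^+$ converge almost surely, locally uniformly, to the same
stationary isotropic field $\Phi_\theta$. Moreover,
\begin{align*}
\operatorname{Law}(\Phi_\theta|_\Pi)
=\lim_{\Lambda\uparrow\Pi}
\operatorname{Law}_{\PP_{\Lambda,\theta}}(D\wedge\theta).
\end{align*}
\end{theorem}

\begin{proof}
By monotonicity, $\Phi_Q^-\uparrow\Phi^-$ and
$\Phi_Q^+\downarrow\Phi^+$, with $\Phi^-\le\Phi^+$. The convergence is
locally uniform by the Lipschitz bound. The limits do not depend on
the exhaustion, so they are stationary and isotropic.

Let $Q=[-\ell,\ell]^d$. Consider the continuous versions of the two
problems, with the same sites and capacities. Denote their prices by
$\hat p^\pm$, their potentials by $\hat\Phi^\pm$, and their best
options by $T^\pm$. Set $\hat p^+_x=\theta$ for sites outside $Q$,
which does not change $\hat\Phi^+$. All prices lie in $[0,\theta]$ by
\eqref{eq:kkt}. With $w:=\hat\Phi^+-\hat\Phi^-$,
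Corollary~\ref{cor:same-law} gives
\begin{align}\label{eq:gap-mean}
\E[\Phi^+(0)-\Phi^-(0)]
\le\frac1{|Q|}\E\int_Q(\Phi_Q^+-\Phi_Q^-)
=\frac1{|Q|}\E\int_Qw.
\end{align}

Let $g^\pm$ be the function of Lemma~\ref{lem:ties} for the prices
$\hat p^\pm$ and the choice $T'=T^\mp$. Put
$m_x^\pm:=|\{y\in Q:T^\pm y=x\}|$. The costs cancel in $g^++g^-$, so
\begin{align*}
\int_Q(g^++g^-)=\sum_x(\hat p_x^+-\hat p_x^-)(m_x^--m_x^+).
\end{align*}
If $B_{\sqrt\theta}(x)\subset Q$, the term of $x$ is nonpositive.
Indeed, by \eqref{eq:kkt}, the problem with the larger price uses the
full capacity of $x$. The cells of the other sites lie within distance
$2\sqrt\theta$ of $\partial Q$. The sum is therefore at most
$C_{d,\theta}\ell^{d-1}$. Lemma~\ref{lem:ties}, with
$R=1\vee\sqrt\theta$, shows that
$\E|\{y\in Q:T^+y\ne T^-y\}|=o(|Q|)$. Since $\nabla w$ is bounded and
vanishes almost everywhere on $\{T^+=T^-\}$,
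\begin{align*}
\E\int_Q|\nabla w|=o(|Q|).
\end{align*}

Both potentials equal $\theta$ at the center of any ball of radius
$\sqrt\theta$ that contains no site. Such a ball is empty with
probability $b=b(d,\theta)>0$. For $y\in Q$, consider the disjoint
balls centered at $y+3k\sqrt\theta\,e_1$, for $1\le k\le K$, and
integrate $\partial_1w$ from $y$ to an empty one. This gives
\begin{align*}
\E\int_Q|w|
\le3K\sqrt\theta\,\E\int_Q|\nabla w|
+\theta(1-b)^K|Q|+C_{d,\theta}K\ell^{d-1}.
\end{align*}
Letting $\ell\to\infty$ and then $K\to\infty$ in \eqref{eq:gap-mean}
proves $\Phi^+=\Phi^-=:\Phi_\theta$.

Finally, fix a cube $Q\subset\R^2\times\Lambda$. By (P3), the field
$\Phi^r$ lies between the versions of $\Phi_Q^-$ and $\Phi_Q^+$
defined with the cost $c_r$. Since $c_r(x,y)\ge r|x-y|^2$, these
versions depend locally on a fixed finite set of points for
$r\ge1/2$. They therefore converge locally uniformly to $\Phi_Q^\pm$ as
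$r\uparrow1$. Let $\varphi$ be bounded and $1$-Lipschitz for the
supremum norm on a compact set $J\subset\Pi$.
Corollary~\ref{cor:untilt} gives
\begin{align}\label{eq:uniform-in-box}
\bigl|\E_{\Lambda,\theta}\varphi(D\wedge\theta)
-\E\varphi(\Phi_\theta|_\Pi)\bigr|
\le\E\sup_J(\Phi_Q^+-\Phi_Q^-).
\end{align}
The right side tends to zero as $Q\uparrow\R^d$.
\end{proof}

\begin{remark}
For $d=2$, the variable $\pi D(0)$ is exponential. Thus
$\Phi_\theta(0)$ has constant density $\pi/(1+\pi\theta)$ on
$(0,\theta)$ and an atom of mass $1/(1+\pi\theta)$ at $\theta$.
\end{remark}

\subsection{Completing a partial matching}

Return to the two samples on $\T_L^d$. Minimizing over all partial
matchings $M$, put
\begin{align*}
C_{n,\theta}:=\min_M\Bigl\{
\sum_{(i,j)\in M}\rho_L(X_i,Y_j)^2+\theta(n-|M|)\Bigr\}\le C_n.
\end{align*}

\begin{lemma}\label{lem:completion}
For $d\ge3$ and $\theta>1$, we have $\E C_n\le C_dn$ and
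\begin{align*}
\E C_n-\E C_{n,\theta}\le C_d\,n\,\theta^{-1/5}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\alpha=\sum_i\delta_{X_i}$ and $\beta=\sum_j\delta_{Y_j}$, and
write $W_2^2$ for the quadratic transport cost between measures of
equal mass. Then $C_n=W_2^2(\alpha,\beta)$. We use the known bound
$\E W_2^2(\alpha,\dd y)\le C_dn$ for $d\ge3$; see \cite{GT21}. It
gives the first claim.

Let $\alpha_0,\beta_0$ be the counting measures of the points left
unmatched in $C_{n,\theta}$, and let $U$ be their common mass. Since
$\theta U\le C_n$, we have $\E U\le C_dn/\theta$. Put
$\sigma:=\alpha_0-\beta_0$. By (P2), replacing one sample point changes
$\sigma$ by at most two unit atoms. For nonzero $k\in(2\pi/L)\Z^d$, the
coefficient $\hat\sigma(k)=\int e^{-ik\cdot y}\dd\sigma$ has mean zero
by translation invariance. The Efron--Stein inequality then gives
$\E|\hat\sigma(k)|^2\le4n$. Hence, for $t\ge1$,
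\begin{align*}
\E\|e^{t\Delta}\sigma\|_{H^{-1}}^2
=\frac1n\sum_{k\ne0}\frac{e^{-2t|k|^2}}{|k|^2}\E|\hat\sigma(k)|^2
\le C_dnt^{1-d/2}\le C_dnt^{-1/2}.
\end{align*}

Fix $0<\eta<1$, and move mass $1-\eta$ along each edge of the partial
matching. Then
\begin{align*}
C_n-C_{n,\theta}
\le W_2^2\bigl(\eta\alpha+(1-\eta)\alpha_0,\
\eta\beta+(1-\eta)\beta_0\bigr).
\end{align*}
The first measure can be moved to the density
$\eta+(1-\eta)e^{t\Delta}\alpha_0$ at cost at most
$\eta W_2^2(\alpha,\dd y)+2dtU$, and similarly for the second. Both
resulting densities are at least $\eta$. The Benamou--Brenier formula,
applied to their linear interpolation, bounds the cost between them by
$\eta^{-1}\|e^{t\Delta}\sigma\|_{H^{-1}}^2$. The triangle inequality
gives
\begin{align*}
\E C_n-\E C_{n,\theta}
\le C_dn\left(\eta+\frac t\theta+\frac1{\eta\sqrt t}\right).
\end{align*}
Choose $\eta=\theta^{-1/5}$ and $t=\theta^{4/5}$.
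\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
On $\T_L^d$, take the sites $X_1,\ldots,X_n$, Poisson buyers of
intensity one, and gains $\theta-\rho_L^2$. Let $\Phi_{n,\theta}$ be
the potential. On a fixed bounded set, the sites converge in total
variation to a Poisson process. Thus \eqref{eq:sandwich} and
Theorem~\ref{thm:partial} give
\begin{align}\label{eq:fixed-theta}
\Phi_{n,\theta}\Longrightarrow\Phi_\theta,\qquad n\to\infty.
\end{align}
Let $\hat\Phi_{n,\theta}$ be the continuous version, built from the
same $\xi_i$ as $\hat\Psi_n$. Denote its prices by $\hat p$ and its
best option by $T$. Let $T'(y)$ be the site that attains the minimum
in $\hat\Psi_n(y)$.

Exchangeability and Lemma~\ref{lem:dirichlet} give
\begin{align*}
\E C_n=\frac14\E\int_{\T_L^d}|\nabla\Psi_n|^2
=\E\int_{\T_L^d}c(T'y,y)\dd y.
\end{align*}
Likewise, by (P1), the Mecke formula and
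Corollary~\ref{cor:same-law}, $\E\int c(Ty,y)\dd y$ is the mean cost of
the partial matching with Poisson buyers. Each buyer changes that cost
by at most $\theta$, so
\begin{align*}
\left|\E\int_{\T_L^d}c(Ty,y)\dd y-\E C_{n,\theta}\right|
\le\theta\sqrt n.
\end{align*}
Let $g$ be as in Lemma~\ref{lem:ties}, for the prices $\hat p$. By
\eqref{eq:kkt},
\begin{align*}
\int g=\int c(T'y,y)\dd y-\int c(Ty,y)\dd y
+\sum_i(\mu_i-\xi_i)\hat p_i.
\end{align*}
The last sum is at most $\theta|n-\sum_i\xi_i|$. By
Lemma~\ref{lem:completion},
\begin{align*}
\E\int g\le C_dn\theta^{-1/5}+2\theta\sqrt n.
\end{align*}
For fixed $\theta$ and large $n$, both maps have mean cost at most
$C_dn$. Thus the set where either moves a point farther than $R$ has
mean volume at most $C_dn/R^2$. Lemma~\ref{lem:ties} yields
\begin{align*}
\limsup_{n\to\infty}\frac1n\E|\{T\ne T'\}|
\le\frac{C_d}{\eta\,\theta^{1/5}}+C_{d,R}\eta+\frac{C_d}{R^2}.
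\end{align*}
Let $\theta\to\infty$, then $\eta\to0$, then $R\to\infty$. The two
gradients agree almost everywhere on $\{T=T'\}$, and their mean
squared $L^2$ norms are at most $C_dn$. By Cauchy--Schwarz and
translation invariance, for every ball $B$,
\begin{align}\label{eq:gradient-close}
\lim_{\theta\to\infty}\limsup_{n\to\infty}
\E\int_B|\nabla\hat\Psi_n-\nabla\hat\Phi_{n,\theta}|=0.
\end{align}

After subtracting their values at the origin, all these fields belong
to
\begin{align*}
\mathcal K:=\{w:\R^d\to\R:\ w(0)=0,\ |y|^2-w(y)\text{ is convex}\}.
\end{align*}
On $\mathcal K$, locally uniform convergence is equivalent to
convergence of the gradients in $L^1_{\mathrm{loc}}$, and the usual
metric for the latter is complete and separable. This follows from the
Poincar\'e inequality and standard properties of convex functions.

By Corollary~\ref{cor:same-law}, Lemma~\ref{lem:dirichlet},
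\eqref{eq:fixed-theta} and \eqref{eq:gradient-close}, the Prokhorov
distance between the laws of $\Psi_n$ and $\Phi_\theta-\Phi_\theta(0)$
tends to zero when $n\to\infty$ and then $\theta\to\infty$. Both
families are therefore Cauchy, with the same limit $\Psi$:
\begin{align}\label{eq:theta-limit}
\Psi_n\Longrightarrow\Psi,
\qquad
\Phi_\theta-\Phi_\theta(0)\Longrightarrow\Psi.
\end{align}
Theorem~\ref{thm:partial} now gives \eqref{eq:reduction}, isotropy,
and stationarity of the increments. In particular, $\Psi$ is almost
surely differentiable at each fixed point. For bounded continuous
$\chi$, translation invariance gives
\begin{align*}
\E\chi(\mathsf e_n)
=\E\int_{[0,1]^d}\chi\bigl(-\tfrac12\nabla\Psi_n\bigr)
\longrightarrow\E\int_{[0,1]^d}\chi(u)=\E\chi(u(0)).
\end{align*}
\end{proof}

\section{Dimension three}\label{sec:three}

Let $d=3$, so that $\Pi$ is a line. Until
Section~\ref{sec:corollary}, multiply lengths by $\pi^{1/3}$, and
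multiply $D$, $\theta$ and the potentials by $\pi^{2/3}$. Then
\begin{align*}
D_t=\min_i\bigl(h_i+(x_i-t)^2\bigr),\qquad t\in\R,
\end{align*}
where $(x_i,h_i)$ is a Poisson process of intensity one on
$\R\times(0,\infty)$. For $\Lambda=[0,\ell]$, the weight in
\eqref{eq:gibbs} becomes $\exp\int_0^\ell(D_t\wedge\theta)\dd t$. We
write $\PP_{\ell,\theta}$ and $Z_{\ell,\theta}$ for the measure and its
normalization, and allow $\theta=\infty$. Markov descriptions of the
slope of a random envelope have precedents, notably Groeneboom's
analysis of Brownian motion with parabolic drift \cite{Gro89}.

\subsection{The jump process}

For $a\in\R$, let $\mathsf M_a$ be the measure on paths
\begin{align*}
v_t=a-t+\sum_{j=1}^ks_j\1_{\{t_j\le t\}},
\qquad 0<t_1<\cdots<t_k<\ell,\quad s_j>0,
\end{align*}
given by $\sum_{k\ge0}\prod_{j=1}^k2s_j\dd s_j\dd t_j$. Let $\QQ_a$ be
the law of the process \eqref{eq:rates} started at $a$, and put
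$\QQ:=\int\varrho(a)\QQ_a\dd a$.

By Lemma~\ref{lem:ode}, the total jump rate is $P'+f'/f$, and it is
bounded on each half-line $[b,\infty)$. Since $v_t\ge a-t$, there is no
explosion. Between jumps, $\frac d{dt}\log f(v_t)=-(f'/f)(v_t)$. The
factors of $f$ in the density of a path therefore telescope, and on
$[0,\ell]$,
\begin{align}\label{eq:path-density}
\QQ(\dd v)=\frac{f(-v_0)f(v_\ell)}{\int f(s)f(-s)\dd s}
\exp\left(-E_*\ell-\int_0^\ell v_t^2\dd t\right)
\dd a\,\mathsf M_a(\dd v).
\end{align}
This measure is invariant under $v_t\mapsto-v_{\ell-t}$. Since
$\varrho$ is even, $v_\ell$ has density $\varrho$, and $\QQ$ is
stationary.

\begin{lemma}\label{lem:mixing}
There are $C,\kappa>0$ such that
\begin{align}\label{eq:correlation}
|\E_\QQ[v_0v_t]|\le Ce^{-\kappa t},
\qquad
\int_0^\infty\E_\QQ[v_0v_t]\dd t=\frac14.
\end{align}
Let $K>0$, and let $\varphi_j\in[0,1]$ be a fixed measurable function
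of the segment $(v_{jK+t})_{0\le t\le K}$. There is $c_K>0$ such that,
for all $\varepsilon>0$ and $k\ge1$,
\begin{align}\label{eq:concentration}
\QQ\left(\Bigl|\frac1k\sum_{j=0}^{k-1}\varphi_j-\E_\QQ\varphi_0\Bigr|
>\varepsilon\right)\le2e^{-c_K\varepsilon^2k}.
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:eigen}, the generator $\mathcal L$ satisfies
\begin{align}\label{eq:generator}
f\,\mathcal L(w/f)=-w'+2\int_0^\infty s\,w(\cdot+s)\dd s-P'w.
\end{align}
The function $g(v):=e^{-v}/f(v)$ is at least $ce^{|v|}$, and
\begin{align*}
\mathcal Lg=(3-E_*-v^2)g\le-g+C.
\end{align*}
For $|a|\le A$, paths with one jump show that $\QQ_a(v_1\in\cdot)$
dominates a fixed positive multiple of Lebesgue measure on
$[A+1,A+2]$. A drift inequality of this form, together with such a
minorization on every compact set, implies exponential ergodicity
\cite[Theorem~6.1]{MT93}:
\begin{align}\label{eq:ergodic}
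\sup_{|\chi|\le g}
\left|\E_{\QQ_a}\chi(v_t)-\int\chi\varrho\right|
\le Cg(a)e^{-\kappa t}.
\end{align}
Since $\int|a|g(a)\varrho(a)\dd a<\infty$, the first part of
\eqref{eq:correlation} follows.

Differentiating \eqref{eq:eigen} and using \eqref{eq:generator} gives
$\mathcal L(f'/f)=2v$. We have $|f'/f|\le P'$, so the drift inequality
justifies Dynkin's formula for $f'/f$. Multiply that formula by $v_0$,
take expectations, and let $t\to\infty$. We obtain
\begin{align*}
2\int_0^\infty\E_\QQ[v_0v_t]\dd t
=-\int v\,\frac{f'(v)}{f(v)}\,\varrho(v)\dd v
=-\frac12\int v\varrho'(v)\dd v=\frac12.
\end{align*}
The middle equality follows by symmetrizing under $v\mapsto-v$.

By \eqref{eq:ergodic}, the segments form an irreducible, aperiodic and
geometrically ergodic Markov chain. Dedecker and Gou\"ezel \cite{DG15}
prove that every such stationary chain satisfies the bounded
differences inequality, with a constant that depends only on the
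chain. This gives \eqref{eq:concentration}.
\end{proof}

\subsection{The law of the envelope}

We use the same letter $v_t$ for $-\frac12$ times the right derivative
of $D_t$. Thus $D_t=D_0-2\int_0^tv_s\dd s$, and $v_t=x_i-t$ when
parabola $i$ is the lowest.

\begin{lemma}\label{lem:envelope}
Under the measure $e^{\int_0^\ell D_t\dd t}\dd\PP$, the distribution
of $(v_t)_{t\le\ell}$ has density $e^{E_*\ell}J_\ell(v)$ with respect
to $\QQ$, where
\begin{align*}
J_\ell(v):=\frac{\int f(s)f(-s)\dd s}{f(-v_0)f(v_\ell)}
\int_0^\infty\1_{\{D_t\ge v_t^2\text{ on }[0,\ell]\}}
\,e^{-\frac23(D_0^{3/2}+D_\ell^{3/2})}\dd D_0.
\end{align*}
Moreover, $J_\ell\le C$ for a constant independent of $\ell$.
\end{lemma}

\begin{proof}
Let $(x_0,h_0),\ldots,(x_k,h_k)$ be the successive lowest parabolas on
$[0,\ell]$, and let $t_j$ be the times at which they change. Then
$v_0=x_0$, $D_0=h_0+x_0^2$, $s_j=x_j-x_{j-1}>0$, and
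\begin{align*}
h_j=h_{j-1}+(x_{j-1}-t_j)^2-(x_j-t_j)^2.
\end{align*}
Since $\partial h_j/\partial t_j=2s_j$, Lebesgue measure on these
points becomes $\dd D_0\dd a\,\mathsf M_a(\dd v)$. The conditions
$h_j\ge0$ become $D_t\ge v_t^2$. By the Mecke formula, we must multiply
by the probability that no other parabola passes below the envelope.
This probability is $e^{-A}$, where
\begin{align*}
A:=\int_\R\max_{0\le t\le\ell}\bigl(D_t-(x-t)^2\bigr)_+\dd x.
\end{align*}
The function $t\mapsto D_t-(x-t)^2$ is concave, with derivative
$2(x-t-v_t)$. The maximum of its positive part is thus its initial
positive part plus the total increase while it is positive. Hence
\begin{align*}
A&=\frac43D_0^{3/2}
+\int_0^\ell\int_{t+v_t}^{t+\sqrt{D_t}}2(x-t-v_t)\dd x\dd t\\
&=\frac43D_0^{3/2}+\int_0^\ell(\sqrt{D_t}-v_t)^2\dd t\\
&=\frac23\bigl(D_0^{3/2}+D_\ell^{3/2}\bigr)
+\int_0^\ell(D_t+v_t^2)\dd t.
\end{align*}
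The last line uses $\frac d{dt}\frac23D_t^{3/2}=-2v_t\sqrt{D_t}$. The
term $\int D_t\dd t$ cancels against the weight. Comparison with
\eqref{eq:path-density} proves the formula. The bound follows from
$D_0\ge v_0^2$, $D_\ell\ge v_\ell^2$, and $f(v)\ge ce^{-|v|^3/2}$.
\end{proof}

\begin{lemma}\label{lem:partition}
For every $\eta>0$, there are $\theta_0$ and $\ell_0$ such that
$Z_{\ell,\theta}\ge e^{(E_*-\eta)\ell}$ for all $\theta\ge\theta_0$
and $\ell\ge\ell_0$.
\end{lemma}

\begin{proof}
First let $\theta=\infty$. We claim that, with $\QQ$-probability
tending to one,
\begin{align}\label{eq:good-path}
\sup_{t\le\ell}|v_t|\le\log\ell,
\qquad
\sup_{t\le\ell}\Bigl|\int_0^tv_s\dd s\Bigr|\le\ell^{3/5}.
\end{align}
The first bound follows from the tails of $\varrho$, because
$v_{\lfloor t\rfloor}-1\le v_t\le v_{\lceil t\rceil}+1$. By
\eqref{eq:correlation}, $\E_\QQ(\int_s^tv)^2\le C(t-s)$. Splitting
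$[0,j]$ into dyadic intervals gives
$\E_\QQ\max_{j\le\ell}(\int_0^jv)^2\le C\ell\log^2\ell$, where $j$ runs
over integers. Together with the first bound, this proves the second.

On \eqref{eq:good-path}, every $D_0\in[3\ell^{3/5},4\ell^{3/5}]$ gives
$v_t^2\le D_t\le6\ell^{3/5}$ on $[0,\ell]$, once $\ell$ is large.
Since $f$ is bounded, $J_\ell\ge c\exp(-C\ell^{9/10})$ on this event.
Hence $\log Z_{\ell,\infty}\ge E_*\ell-o(\ell)$.

By monotone convergence, we can now fix $\ell_1$ and $\theta_0$ with
$Z_{\ell_1,\theta_0}\ge e^{(E_*-\eta/2)\ell_1}$. The weight of any
interval is at least one and is a decreasing function of the Poisson
process. The Harris inequality \cite[Theorem~20.4]{LP17} gives
$Z_{\ell,\theta}\ge Z_{\ell_1,\theta_0}^{\lfloor\ell/\ell_1\rfloor}$
for $\theta\ge\theta_0$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:markov}}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
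By isotropy, we may take $e\in\Pi$. Fix $K>0$. Let
$\varphi:L^1([0,K])\to[0,1]$ be $1$-Lipschitz and invariant under the
addition of constants. Such functions determine the law of the
increments of a continuous process on $[0,K]$. Put
\begin{align*}
\bar\varphi:=\E_\QQ\,\varphi\Bigl(-2\int_0^\cdot v_s\dd s\Bigr),
\qquad
A_k(w):=\frac1k\sum_{j=0}^{k-1}\varphi\bigl(w(jK+\cdot)\bigr).
\end{align*}
We must show that $\E\varphi(\Psi|_\Pi)=\bar\varphi$.

Fix $\varepsilon>0$, and choose $\eta>0$ with
$K\eta<\min\{\varepsilon,c_K\varepsilon^2\}$. Let $\theta\ge\theta_0$
and $\ell=kK\ge\ell_0$, as in Lemma~\ref{lem:partition}. By
Lemmas~\ref{lem:envelope} and \ref{lem:partition}, the law of $v$
under $\PP_{\ell,\theta}$ is at most $Ce^{\eta\ell}\QQ$. The average
$A_k(D)$ depends only on $v$, so \eqref{eq:concentration} gives
\begin{align*}
\PP_{\ell,\theta}\bigl(|A_k(D)-\bar\varphi|>\varepsilon\bigr)
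\le Ce^{(K\eta-c_K\varepsilon^2)k}\longrightarrow0.
\end{align*}
The same lemmas and Jensen's inequality give
\begin{align*}
\E_{\ell,\theta}|A_k(D)-A_k(D\wedge\theta)|
\le\frac1k\E_{\ell,\theta}\int_0^\ell(D_t-\theta)_+\dd t
\le\frac1k\log\frac{Z_{\ell,\infty}}{Z_{\ell,\theta}}
\le K\eta+\frac Ck.
\end{align*}
As $k\to\infty$, all but a vanishing fraction of the $k$ intervals are
far from the ends of $[0,\ell]$. By \eqref{eq:uniform-in-box} and
translation invariance,
\begin{align*}
\E_{\ell,\theta}A_k(D\wedge\theta)
\longrightarrow\E\varphi(\Phi_\theta|_\Pi).
\end{align*}
Thus $|\E\varphi(\Phi_\theta|_\Pi)-\bar\varphi|\le2\varepsilon$ for all
$\theta\ge\theta_0$. Let $\theta\to\infty$, use
\eqref{eq:theta-limit}, and let $\varepsilon\to0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:edge}}\label{sec:corollary}

\begin{proof}[Proof of Corollary~\ref{cor:edge}]
We return to the original units. By Theorem~\ref{thm:reduction},
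$\mathsf e_n$ converges in law to the isotropic vector $u(0)$. Taking
the derivative at zero in Theorem~\ref{thm:markov} shows that
$\pi^{1/3}u(0)\cdot e$ has density $\varrho$. A coordinate of an
isotropic vector in $\R^3$ is its length times an independent uniform
variable on $[-1,1]$. Thus
$\varrho(t)=\frac12\E[R^{-1}\1_{\{R>t\}}]$ for $t>0$, and $R$ has
density $-2t\varrho'(t)$. Integration by parts gives
\begin{align*}
\PP(R>t)=2t\varrho(t)+2\int_t^\infty\varrho(s)\dd s.
\end{align*}
By Lemma~\ref{lem:ode}, $e^{P(t)}\varrho(t)$ has a positive finite
limit. This proves the first part.

By Theorem~\ref{thm:markov}, $\E\Psi(x)^2=b(|x|)$, where
$b(0)=b'(0)=0$ and $b''=8\gamma$. Stationarity of the increments gives
\begin{align*}
2\E[\Psi(x)\Psi(y)]=b(|x|)+b(|y|)-b(|x-y|).
\end{align*}
Differentiate once in $x$ and once in $y$, in the sense of
distributions. It follows that $\E[u(0)\otimes u(x)]$ is one eighth of
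the Hessian of $b(|x|)$, which is \eqref{eq:covariance}. The identity
holds at every $x\ne0$, because a measurable stationary
square-integrable field has a continuous covariance. Finally,
\eqref{eq:correlation} shows that $\gamma$ decays exponentially and
that $\int_0^\infty\gamma=1/(4\pi)$.
\end{proof}

\appendix
\section{The quartic oscillator}\label{app:ode}

\begin{lemma}\label{lem:ode}
There is a unique $E_*>0$ for which \eqref{eq:oscillator} has lowest
eigenvalue zero. With $F:=e^{-P/2}\psi$, the function $f=F''$
satisfies
\begin{align}\label{eq:eigen}
F(v)=\int_0^\infty sf(v+s)\dd s,
\qquad
f'+P'f=2F.
\end{align}
It is positive, bounded and nonincreasing, and $|f'|\le P'f$. As
$v\to\infty$, we have $F/f=O(v^{-4})$, and $e^Pf$ converges to a
positive finite limit.
\end{lemma}

\begin{proof}
The potential in \eqref{eq:oscillator} is a polynomial that tends to
infinity. The lowest eigenvalue is therefore simple, with a positive
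Schwartz eigenfunction. For $E\ge0$, this eigenvalue is continuous and
strictly increasing, and it tends to infinity with $E$. At $E=0$, test
with the square root of the $N(-1,\frac12)$ density. The energy is
$\frac12+\frac{19}{16}-3<0$. This proves the first claim.

The equation for $\psi$ is equivalent to
\begin{align}\label{eq:F-ode}
F''+P'F'-2vF=0.
\end{align}
Differentiating gives $f'+P'f=2F$. The integral formula in
\eqref{eq:eigen} holds because $F$ and its derivatives decay rapidly
at $+\infty$. Since $\psi$ is a Schwartz function, $e^Pf\to0$ at
$-\infty$. Therefore
\begin{align}\label{eq:f-average}
f(v)=\int_{-\infty}^v\frac{2F(s)}{P'(s)}\,
P'(s)e^{P(s)-P(v)}\dd s>0.
\end{align}
This is an average of $2F/P'$ over $(-\infty,v)$. By \eqref{eq:F-ode},
$(F/P')'=-f/(P')^2<0$. Hence $f\ge2F/P'$, which gives
$-P'f\le f'\le0$.

The left side of \eqref{eq:F-ode}, evaluated on $v^2+v$, equals
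$-v^2+2E_*v+E_*+2$. Thus $e^{P/2}(v^2+v)$ is a positive supersolution
for \eqref{eq:oscillator} near $-\infty$, where the potential is
positive. The maximum principle gives $F\le Cv^2$ there. So $F/P'$ is
bounded, and $f$ is bounded by \eqref{eq:f-average}.

Since $F'<0$, \eqref{eq:F-ode} gives $2F/f\le1/v$ for $v>0$. For
$v\ge2$, it follows that $f'/f\le-v^2/2$. Then
$f(v+s)\le f(v)e^{-sv^2/2}$, and \eqref{eq:eigen} gives
$F/f\le4v^{-4}$. Finally, $(\log(e^Pf))'=2F/f$ is integrable at
$+\infty$, so $e^Pf$ has a positive finite limit.
\end{proof}

\section{A check against simulations}\label{app:check}

The second moment of the edge law can be compared with published data.
For $d\ge3$, deleting the edges of cost more than $\theta$ from the
optimal matching shows that
$\E C_{n,\theta}\le n\E(|\mathsf e_n|^2\wedge\theta)$. Together with
Lemma~\ref{lem:completion} and Fatou's lemma, this gives
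$\E C_n/n=\E|\mathsf e_n|^2\to\E|u(0)|^2$.

For $d=3$, put $\tilde F(v):=F(-v)$ and $W:=F\tilde F'-F'\tilde F$.
Equations \eqref{eq:eigen} and \eqref{eq:F-ode} give
\begin{align*}
(f(v)f(-v))'=2W',
\qquad
(F'\tilde F')'=2vW,
\qquad
(F\tilde F)''=P'W+2F'\tilde F'.
\end{align*}
All these products decay rapidly at both ends. The first identity
shows that $W$ is proportional to $\varrho$. Integrating the third and
using the second gives $\int(E_*-3v^2)W\dd v=0$. Hence
\begin{align*}
\E|u(0)|^2=3\pi^{-2/3}\int v^2\varrho(v)\dd v=\pi^{-2/3}E_*.
\end{align*}
A Rayleigh--Ritz approximation, which plays no role in the proofs,
gives $E_*\approx1.4211$ and so $\E|u(0)|^2\approx0.6625$. The
simulations in \cite[Table~I]{CLPS14} give $0.66251(2)$.

\end{document}
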